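# Partial Quantum Shadow Tomography for Structured Operators: A Short Proof and the Exact Shadow Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial quantum shadow tomography, introduced by Sengupta, Chatterjee, Sreejith and Mahesh, recovers selected density matrix elements from a small set of single-qubit Pauli measurements. We give a short proof of its unbiasedness and its error bounds. Each relevant Pauli string is seen by exactly one measurement setting, so every single-shot estimate is an eigenvalue of one rescaled fragment of the observable. All moments of the estimator then follow in one line, for X-structured and $k$-active operators together. The original mixed-norm bound for X-structured operators turns out to be an equality. The original Hilbert–Schmidt formula for $k$-active operators is false in general. We determine exactly when it holds and give a formula that is always valid.

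## I. Introduction

Shadow tomography [1] and classical shadows [2] predict many expectation values from one measurement record. When the observables have a known structure, the measurements can be tailored to them. Examples include locally biased Pauli measurements [3], tomographically incomplete ensembles [4], and GHZ measurements on selected qubits [5,6].

Sengupta *et al.* [7] proposed partial quantum shadow tomography (PQST). It samples uniformly from $p$ local Pauli settings and applies the pseudo-inverse $T\mapsto pT-\mathrm{Tr}(T)I$. Their main theoretical result is that this gives unbiased estimates of structured operators, with explicit bounds on the shadow norm. The only proof we know is the original one, in Appendices C and D of Ref. [7]. It expands both the state and the observable in Pauli strings and eliminates cross terms through three propositions and a lemma. Four calculations then give the mean and the second moment in the X and non-X cases.

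General tools offer other routes. The measurement channel of a Clifford ensemble is diagonal in the Pauli basis [8,9], and Propositions 2.2 and 2.3 of Ref. [6] give a compact account of that channel and its shadow norm. For local settings, the variance can also be written as a sum over pairs of Pauli strings [3,10]. Either route requires a count of the settings that see each string.

Here we show that for PQST the count is all that is needed. It identifies the PQST estimate, outcome by outcome, with the result of measuring one randomly chosen group of Pauli terms. The proof needs no expansion of the state, no measurement channel and no sum over pairs of strings.

The ingredients have clear precedents. Pauli grouping is standard [11], and Hadfield *et al.* [3] consider sampling the groups at random. Having one setting per string also underlies shadows based on mutually unbiased bases [12]. Our contribution is to recognize PQST as a grouping estimator, and to use this to shorten and correct its analysis.

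Sec. II fixes the notation and states the theorem. Sec. III proves the identity on which everything rests. Sec. IV deduces unbiasedness, Sec. V deduces the error bounds, and Sec. VI concludes. An appendix treats diagonal terms in non-X tomography.

## II. Theory

### A. Settings and estimator

A *Pauli string* is an element of $\{I,X,Y,Z\}^{\otimes n}$. Its *active set* consists of the sites carrying $X$ or $Y$. A *setting* is a string $s$ with no factor $I$. Measuring in this setting means measuring $s_j$ on each qubit $j$, and $\mathcal B_s$ denotes the corresponding product eigenbasis. The rotations $I,H,HS$ of Ref. [7] implement the letters $Z,X,Y$, up to the labels of the outcomes.

Fix $1\le k\le n$ and a nonempty family $\mathcal F$ of $k$-element sets of qubits. PQST uses the settings

$$
\zeta=\{Z^{\otimes n}\}\cup\{s:\text{ the active set of }s\text{ lies in }\mathcal F\},
\qquad p=|\zeta|=2^k|\mathcal F|+1 .
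$$

The case $k=n$ is called *X-tomography*, and has $p=2^n+1$.

In one shot, $s$ is drawn uniformly from $\zeta$, and the outcome $v\in\mathcal B_s$ occurs with probability $\langle v|\rho|v\rangle$. The estimators of the state and of an operator $O$ are

$$
\hat\rho=p|v\rangle\langle v|-I,\qquad
\hat O=\mathrm{Tr}(O\hat\rho)=p\langle v|O|v\rangle-\mathrm{Tr}\,O. \tag{1}
$$

For Hermitian $O$, the shadow norm of Refs. [2,7] is given by $\|O\|_{\rm shadow}^2=\max_\rho\mathbb E[\hat O^2]$. We write $\|\cdot\|_\infty$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms.

### B. A 2-qubit system

Consider X-tomography of $O=3XX+2XY+8ZZ-10IZ$, an example from Ref. [7]. In the five settings $XX,XY,YX,YY,ZZ$, Eq. (1) returns the measured value of

$$
15XX,\qquad 10XY,\qquad 0,\qquad 0,\qquad 5(8ZZ-10IZ),
$$

respectively. These five operators average to $O$, so the estimate is unbiased. The general proof follows this pattern.

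### C. Statement for $n$ qubits

An operator is *X-structured* if it has only diagonal and anti-diagonal entries. It is *$\mathcal F$-active* if it is a linear combination of strings whose active sets lie in $\mathcal F$. Every $k$-active observable of Ref. [7] is $\mathcal F$-active, with $\mathcal F$ the family of active sets of its strings.

For a string $P$, let $\bar P$ be the setting obtained by replacing each $I$ by $Z$. For $O=\sum_Pa_PP$, define the *fragments* $O_s$ and the sum of their squares:

$$
O_s=\sum_{P:\,\bar P=s}a_PP,\qquad W(O)=\sum_sO_s^2 .
$$

**Theorem.** *The following hold for every state $\rho$.*

*(i) $\mathbb E[\hat O]=\mathrm{Tr}(\rho O)$ for every $\mathcal F$-active $O$ and, in X-tomography, for every X-structured $O$. In particular, $\mathbb E[\hat\rho_{xy}]=\rho_{xy}$ whenever the set of sites where $x$ and $y$ differ lies in $\mathcal F$. In X-tomography this also holds for $x=y$.*

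*(ii) Let $O$ be Hermitian and X-structured. Split its traceless part $O_0=O-2^{-n}\mathrm{Tr}(O)I$ into a diagonal part $O_d$ and an anti-diagonal part $O_{ad}$. In X-tomography,*

$$
\mathrm{Var}[\hat O]\le\|O_0\|_{\rm shadow}^2
=(1+2^{-n})\big(\|O_{ad}\|_{\rm HS}^2+2^n\|O_d\|_\infty^2\big)
\le2(2^n+1)\|O_0\|_\infty^2 . \tag{2}
$$

*(iii) Let $O$ be Hermitian and $\mathcal F$-active. Then $\max_\rho\mathrm{Var}[\hat O]=\|O\|_{\rm shadow}^2=p\|W(O)\|_\infty$, and*

$$
\frac p{2^n}\|O\|_{\rm HS}^2\le\|O\|_{\rm shadow}^2\le\frac p{2^k}\|O\|_{\rm HS}^2 . \tag{3}
$$

*The left inequality is an equality if and only if $W(O)$ is a multiple of $I$. This is the case whenever each fragment contains at most one string.*

The statement departs from Ref. [7] in two places, both of necessity. That work asserts equality on the left of Eq. (3), and the resulting variance bound, for all $k$-active observables. It also displays the last bound of Eq. (2) with $O$ in place of $O_0$, although its derivation concerns $O_0$. Sec. V gives counterexamples to both unrestricted statements.

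## III. The general protocol as a grouped measurement

Call a string *admissible* if its active set lies in $\mathcal F$, or if it is diagonal and has a $Z$ in every member of $\mathcal F$. Complex linear combinations of admissible strings are also called admissible. They are traceless.

We claim that, for admissible $O$, every setting $s\in\zeta$ and every outcome $v\in\mathcal B_s$ satisfy

$$
p\,O_s|v\rangle=\hat O\,|v\rangle . \tag{4}
$$

In words, the number $\hat O$ is the measured eigenvalue of $pO_s$.

To prove this, say that $s$ *covers* $P$ if $s$ is obtained from $P$ by filling in its identity factors. If $s$ covers $P$, then $v$ is an eigenvector of $P$. Otherwise $\langle v|P|v\rangle=0$, because a Pauli matrix has zero expectation in the eigenstates of a different Pauli matrix.

An admissible string $P$ is covered by $\bar P\in\zeta$. Any other filling puts an $X$ or a $Y$ in place of some $I$, and this takes it outside $\zeta$:

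- If $P$ has $k$ active sites, the filling has more than $k$.
- If $P$ is diagonal, the active set of the filling is nonempty and avoids every $Z$ of $P$, so it is not in $\mathcal F$.

The strings of $O$ covered by $s$ are therefore exactly those of $O_s$. Hence $v$ is an eigenvector of $O_s$, with eigenvalue $\langle v|O_s|v\rangle=\langle v|O|v\rangle=\hat O/p$. This proves Eq. (4).

The Born rule now gives every moment $m\ge1$:

$$
\mathbb E[\hat O^m]
=\frac1p\sum_{s\in\zeta}\sum_{v\in\mathcal B_s}\langle v|\rho\,(pO_s)^m|v\rangle
=p^{m-1}\sum_{s\in\zeta}\mathrm{Tr}(\rho\,O_s^m).
$$

Take $m=1$, and then take $m=2$ with $O$ Hermitian and maximize over $\rho$. We obtain

$$
\boxed{\ \mathbb E[\hat O]=\mathrm{Tr}(\rho O),\qquad
\|O\|_{\rm shadow}^2=p\,\|W(O)\|_\infty .\ } \tag{5}
$$

If $O$ has no diagonal strings, the same argument works with $Z^{\otimes n}$ removed from $\zeta$ and $p$ lowered by one.

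## IV. Unbiasedness for structured operators

The matrix unit $|y\rangle\langle x|$, whose estimator is $\hat\rho_{xy}$, is a tensor product. It has a factor $(X\pm iY)/2$ where $x$ and $y$ differ, and a factor $(I\pm Z)/2$ elsewhere. All its strings are thus active exactly where $x$ and $y$ differ.

### A. X shadow tomography

By this expansion, an X-structured operator is a combination of strings in $\{I,Z\}^{\otimes n}\cup\{X,Y\}^{\otimes n}$. For $k=n$, all of these except the identity are admissible, and Eq. (5) applies. The identity is estimated without error, since $\hat I=p-2^n=1$. This proves the X part of (i).

The roles of the state and the observable can be exchanged. The expression

$$
\mathbb E[\hat O]=\sum_{s\in\zeta}\sum_{v\in\mathcal B_s}\langle v|\rho|v\rangle\langle v|O|v\rangle-\mathrm{Tr}\rho\,\mathrm{Tr}\,O
$$

is bilinear and symmetric in $\rho$ and $O$, and states span all operators. So X-tomography of an X-structured state is unbiased for every observable.

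### B. Non-X shadow tomography

An $\mathcal F$-active operator is admissible by definition, so Eq. (5) completes the proof of (i).

Taking $\mathcal F$ to be all $k$-element sets recovers every entry of active order $k$, with $p=\binom nk2^k+1$. The orders $1,\dots,n-1$, together with X-tomography, recover the whole density matrix.

## V. Error bounds and sample complexity

### A. X-tomography

Since $\hat O-\hat O_0$ is constant, $\mathrm{Var}[\hat O]\le\mathbb E[\hat O_0^2]\le\|O_0\|_{\rm shadow}^2$. The fragments of $O_0$ are $O_d$ and the single terms $a_PP$ with $P\in\{X,Y\}^{\otimes n}$. Each such term squares to $a_P^2I$, so

$$
W(O_0)=O_d^2+2^{-n}\|O_{ad}\|_{\rm HS}^2\,I .
$$

No entry of $O_0$ exceeds $\|O_0\|_\infty$ in modulus, and the anti-diagonal has $2^n$ entries. Therefore

$$
\|W(O_0)\|_\infty=\|O_d\|_\infty^2+2^{-n}\|O_{ad}\|_{\rm HS}^2\le2\|O_0\|_\infty^2 . \tag{6}
$$

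Multiplying by $p=2^n+1$ proves (ii). ∎

The traceless part is needed in the last bound. For $O=I-2|11\rangle\langle11|$, Eq. (2) gives $\|O_0\|_{\rm shadow}^2=45/4$, whereas $2(2^n+1)\|O\|_\infty^2=10$.

### B. Non-X tomography

If $s$ has active set $A\in\mathcal F$, then $O_s=\big(\bigotimes_{j\in A}s_j\big)\otimes D_s$, with $D_s$ real and diagonal. Thus $O_s^2=I_A\otimes D_s^2$, and $W(O)$ is diagonal. The second moment $p\,\mathrm{Tr}[\rho W(O)]$ is therefore maximized by a computational basis state. The mean vanishes in such a state, so $\max_\rho\mathrm{Var}[\hat O]=\|O\|_{\rm shadow}^2$.

Each eigenvalue of $O_s^2$ has multiplicity at least $2^k$, so

$$
2^{-n}\,\mathrm{Tr}\,W(O)\le\|W(O)\|_\infty\le\sum_s\|O_s^2\|_\infty\le2^{-k}\,\mathrm{Tr}\,W(O).
$$

Since $\mathrm{Tr}\,W(O)=2^n\sum_Pa_P^2=\|O\|_{\rm HS}^2$, multiplying by $p$ gives Eq. (3). The first inequality compares the average eigenvalue with the largest, so it is an equality exactly when $W(O)$ is a multiple of $I$. If no fragment has two strings, then $W(O)=\sum_Pa_P^2I$. This proves (iii). ∎

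The upper bound in Eq. (3) is attained. For $A\in\mathcal F$, take

$$
O=X^{\otimes A}\otimes|0\cdots0\rangle\langle0\cdots0|,
$$

and prepare all qubits in $|0\rangle$. One setting gives $\hat O=\pm p$ with equal probabilities, and all other settings give $0$. The variance is $p$, while the formula of Ref. [7] would bound it by $p\,2^{k-n}$. That formula therefore fails for every $k<n$.

The reason is that, although each string has one setting, each non-diagonal setting covers $2^{n-k}$ strings of active order $k$. Their cross terms contribute to the variance; they are the "influential pairs" of Ref. [3]. The two $k$-active observables simulated in Ref. [7], $7XZ+15YZ+12ZX$ and $2XZY+4YIY$, have at most one string per fragment, so the original formula is correct for them.

### C. Number of copies

The usual median-of-means argument [2] converts these bounds into a sample complexity. Suppose $M$ observables have unbiased estimators with variance at most $V>0$. By Chebyshev's inequality, a mean of $\lceil4V/\epsilon^2\rceil$ shots errs by more than $\epsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median of $K$ independent such means does so with probability at most $e^{-K/8}$. Hence

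$$
N=\lceil4V/\epsilon^2\rceil\,\lceil8\ln(M/\delta)\rceil
$$

copies estimate all $M$ expectation values to within $\epsilon$, with probability at least $1-\delta$.

## VI. Conclusion

On structured operators, PQST amounts to choosing one of $p$ fragments of the observable, measuring it, and multiplying the result by $p$. This explains why the strength of the pseudo-inverse equals the number of settings. The estimator is unbiased because the fragments sum to the observable, and its second moment is determined by the sum of their squares. A Hilbert–Schmidt formula for the shadow norm holds precisely when that sum is a multiple of the identity.

## Appendix: Diagonal terms in non-X tomography

Appendix D of Ref. [7] also considers sums $O=O_d+O_a$ of a diagonal observable and an $\mathcal F$-active one. We record what Eq. (5) gives for them.

*Allowed diagonal terms.* Let $P\ne I$ be a diagonal string whose $Z$ factors avoid exactly $r$ members of $\mathcal F$. It is covered by $1+2^kr$ settings of $\zeta$, and each contributes $\mathrm{Tr}(\rho P)$ to $\mathbb E[\hat P]$. So $\hat P$ is unbiased for all states exactly when $r=0$, that is, when $P$ is admissible. Assume from now on that $O$ is Hermitian and admissible.

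*Shadow norm.* Eq. (5) reads $\|O\|_{\rm shadow}^2=p\|O_d^2+W(O_a)\|_\infty$. If $W(O_a)$ is a multiple of $I$, we recover the bounds stated in Ref. [7]:

$$
\|O\|_{\rm shadow}^2=p\big(\|O_d\|_\infty^2+2^{-n}\|O_a\|_{\rm HS}^2\big)\le2p\|O\|_\infty^2 .
$$

The last step uses $\|O_d\|_\infty\le\|O\|_\infty$ and $\|O_a\|_{\rm HS}^2\le\|O\|_{\rm HS}^2\le2^n\|O\|_\infty^2$.

*One active set.* If $\mathcal F=\{A\}$, the bound $2p\|O\|_\infty^2$ needs no condition on $W(O_a)$. Write $O=\sum_zO^{(z)}\otimes|z\rangle\langle z|$, where $z$ runs over the bit strings outside $A$. Each $O^{(z)}$ is traceless and X-structured on $A$, and $W(O)=\sum_zW(O^{(z)})\otimes|z\rangle\langle z|$. Applying Eq. (6) to each block gives the bound.

*Several active sets.* Here the bound can fail. Split $n=2\ell$ qubits into disjoint pairs $A_1,\dots,A_\ell$, and let $\mathcal F$ consist of these pairs. Let $\Pi_i$ project the qubits outside $A_i$ onto $|0\cdots0\rangle$, and put

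$$
O=\sum_{i=1}^{\ell}\tfrac12(XX+YY)_{A_i}\otimes\Pi_i .
$$

This operator permutes the basis states of Hamming weight one and annihilates the others, so $\|O\|_\infty=1$. However, $W(O)=\frac12\sum_iI_{A_i}\otimes\Pi_i$ has norm $\ell/2$. Thus $\|O\|_{\rm shadow}^2=p\ell/2$, which exceeds $2p$ for $\ell\ge5$.
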